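# A third-order traffic flow model with non-conservative relaxation can fail to have a zero-relaxation limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third-order traffic model of Gerster and Visconti has a non-conservative relaxation whose formal limit is of Aw-Rascle-Zhang type. We show that the solutions need not have any limit. Our assumption is that, at some equilibrium state, the Lagrangian wave speed increases with the density along the equilibrium curve, but less than half as fast as along frozen waves. Then there are continuous, monotone equilibrium data of every small amplitude $a$, independent of the relaxation time $\varepsilon$, for which the velocity converges at no positive time as $\varepsilon\to0$. After an initial period it consists of one shock for some values of $\varepsilon$ and of two shocks for others. The two outcomes differ in $L^1$ by order $a^2t$, which is the largest possible order for such data. Under the same assumption, the $L^1$ Lipschitz constant of the solution operator is at least $e^{cat/\varepsilon}$ for small $\varepsilon$.

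## 1. Introduction

Macroscopic descriptions of traffic flow form a hierarchy. First-order models evolve the density alone. The Aw-Rascle-Zhang (ARZ) model [1, 20] adds an equation for the velocity and prescribes the hesitation of the drivers as a function of the density. In the third-order model (TOM) of Gerster and Visconti [11], the hesitation is an unknown as well. Relaxation terms connect these levels, and one expects to recover the simpler model when the relaxation time $\varepsilon$ tends to zero [6].

This expectation has been confirmed for many systems with data of bounded variation. Bressan and Shen [5] treated a relaxation model for chromatography. Bianchini [3] showed that the Jin-Xin approximation selects a Lipschitz semigroup for data of small variation, even if the limit system is not conservative. For the ARZ model with relaxation, Goatin and Laurent-Brouty [14] obtained weak solutions of the first-order model in the limit. Guerra and Meroni [15] recently proved that the whole family converges to the entropy solution. Li [18] proved convergence in a degenerate case, where a frozen and an equilibrium speed coincide.

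Two relaxations of the hesitation are proposed in [11]. We study the second one, which leaves density and velocity unchanged and is stated in non-conservative form. A Chapman-Enskog expansion gives a model of ARZ type with a correction of Hamilton-Jacobi type [11, Th. 4.2]. It is natural to ask whether this expansion, or a refinement of it, also describes solutions with shocks.

Shock conditions of a non-conservative system are known to depend on the regularization [2, 10]. It is also known that nonlocal approximations may fail to converge to the entropy solution [7, 13]. One might therefore expect a limit with modified jump conditions. We show that there may be no limit at all, although the regularization and the datum are both fixed. We work under an explicit open condition (NL) on the constitutive functions, with monotone equilibrium data of small amplitude $a$, and prove the following.

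- There are continuous data for which the velocity converges at no positive time (Theorem 4.1). No sequence $\varepsilon_k\to0$ gives convergence for all data (Corollary 4.4).
- The oscillation in $\varepsilon$ reaches the order $a^2t$ in $L^1$. Linear transport already has an error of at most this order (Theorem 3.2). Hence, in the worst case, no $\varepsilon$-independent model has a better order of accuracy than the linearization.
- The same is true of $\varepsilon$-dependent models whose $L^1$ Lipschitz constants grow subexponentially in $1/\varepsilon$ (Theorem 5.1 and Corollary 5.2).

The failure is not caused by a linear instability or by a lack of compactness. Constant equilibria are linearly stable uniformly in $\varepsilon$, the velocity stays monotone, and the entropy solution is unique for each $\varepsilon$. We know of no earlier example of non-convergence for a relaxation system with these properties.

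In our example, the outcome depends on the parity of the number of resolved scales. This device is borrowed from the two-dimensional counterexamples of Bressan [4] and of Colombo, Crippa and Sorella [8], which rest on transport by rough vector fields. Here it is realized in one dimension by mergers of weak shocks.

Section 2 states the model and the assumption. Section 3 derives the dynamics of braking waves. Section 4 contains the counterexample, and Section 5 discusses perturbations of the Riemann problem. A stability estimate for fixed $\varepsilon$ is proved in the Appendix.

## 2. The macroscopic TOM model with relaxation

### 2.1. Frozen and equilibrium characteristics

The density $\rho$, the velocity $v$ and the hesitation $h$ satisfy

$$
\begin{cases}
\partial_t\rho+\partial_x(\rho v)=0,\\[2pt]
\partial_t v+\big(v-q'(h)\mathbf h'(\rho)\rho\big)\partial_x v=0,\\[2pt]
\partial_t\big(h-\mathbf h(\rho)\big)+v\,\partial_x\big(h-\mathbf h(\rho)\big)=\dfrac{\mathbf H(\rho)-h}{\varepsilon}.
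\end{cases}\tag{R}
$$

This is the system of [11, Th. 4.2], except that the source is printed there with the opposite sign. With that sign, spatially constant states move away from equilibrium exponentially. We use the attracting sign, as does the later paper [12].

Setting $h=\mathbf H(\rho)$ in the first two equations gives the formal limit. Its characteristic speeds coincide with the frozen ones, so the sub-characteristic condition holds with equality.

Fix a state $(\rho_*,v_*,h_*)$ with $\rho_*>0$ and $h_*=\mathbf H(\rho_*)$. We assume that $q,\mathbf h,\mathbf H$ are of class $C^3$ near this state, with $q'>0$ and $\mathbf h'>0$. The Lagrangian speed of the first field has modulus $1/p$, where

$$
p(\rho,h):=\frac1{\rho^2q'(h)\mathbf h'(\rho)},\qquad p_*:=p(\rho_*,h_*).
$$

The derivatives of $\log(1/p)$ with respect to $\rho$ along the frozen curve $h-\mathbf h(\rho)=\text{const}$ and along the equilibrium curve are

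$$
\kappa_{\rm f}:=\frac2\rho+\frac{\mathbf h''}{\mathbf h'}+\frac{q''}{q'}\mathbf h',
\qquad
\kappa_{\rm e}:=\frac2\rho+\frac{\mathbf h''}{\mathbf h'}+\frac{q''}{q'}\mathbf H',
$$

both evaluated at $(\rho_*,h_*)$. Throughout the paper we assume

$$
0<2\kappa_{\rm e}<\kappa_{\rm f}\tag{NL}
$$

and we set

$$
r:=1-\frac{2\kappa_{\rm e}}{\kappa_{\rm f}}\in(0,1),\qquad \Lambda:=1+\frac r2 .
$$

For instance, take $q(h)=h^2$ and $\mathbf h(\rho)=\rho$, one of the choices in [11, Sec. 5]. For $\mathbf H(\rho)=\rho^{3/2}$, the relation satisfied by the Riemann data there, (NL) holds when $\rho_*<1/25$. For $\mathbf H(\rho)=\rho/5$, it holds at every density. Both examples satisfy the inequality $\mathbf H'<\mathbf h'$ of [11, Th. 4.1].

### 2.2. Lagrangian coordinates and entropy solutions

For smooth solutions, the quantity $v+q(h)$ is transported by the cars with source $q'(h)(\mathbf H(\rho)-h)/\varepsilon$. Thus (R) is the conservative form $(\mathcal S3)$ of [11] with a source that is bounded for fixed $\varepsilon$. We use the jump conditions of that form.

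We work in Lagrangian coordinates, which are equivalent to Eulerian ones away from vacuum [19]. Let $y=-X$ be the label of a car, counted upstream, and put

$$
u:=v_*-v,\qquad \zeta:=\big(v+q(h),\,h-\mathbf h(\rho)\big).
$$

Near the fixed state, $\rho$ and $h$ are $C^3$ functions of $(u,\zeta)$. The system becomes

$$
\partial_yu+\partial_tf(u,\zeta)=0,\qquad \partial_t\zeta=\frac1\varepsilon G(u,\zeta),\tag{2.1}
$$

with $f:=-1/\rho$ and $G:=(\mathbf H(\rho)-h)\,(q'(h),1)$. Differentiation gives

$$
f_u=p,\qquad f_\zeta\cdot G=0.\tag{2.2}
$$

The second identity says that the source does not change the density.

Since $\kappa_{\rm f}>0$, we can fix a neighbourhood $\mathcal N=I\times Z$ of the fixed state, with $I$ a compact interval and $Z$ a closed disc, on which

$$
\tfrac12p_*\le f_u\le 2p_*,\qquad f_{uu}<0.
$$

Let $\mathcal D_a$ be the set of nonincreasing functions that equal $a$ for large negative $y$ and $0$ for large positive $y$. We consider the initial values

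$$
\rho(0,y)=\rho_*,\qquad h(0,y)=h_*,\qquad u(0,y)=u_0(y),\qquad u_0\in\mathcal D_a,
$$

and denote the corresponding value of $\zeta$ by $\zeta_0$. These data are in equilibrium. They describe cars at constant density that approach slower traffic.

An *entropy solution* is a measurable function $(u,\zeta)$ with values in $\mathcal N$ that satisfies $\zeta=\zeta_0+\varepsilon^{-1}\int_0^tG(u,\zeta)\,dt'$ and the Kruzhkov inequalities [16]

$$
\begin{aligned}
\iint_{t>0}\Big(|u-k|\,\partial_y\varphi&+|f(u,\zeta)-f(k,\zeta)|\,\partial_t\varphi-\operatorname{sgn}(u-k)\,f_\zeta(k,\zeta)\cdot\partial_t\zeta\ \varphi\Big)\,dt\,dy\\
&+\int|f(u_0,\zeta_0)-f(k,\zeta_0)|\,\varphi(0,y)\,dy\ \ge0
\end{aligned}\tag{2.3}
$$

for all $k\in I$ and all compactly supported Lipschitz functions $\varphi\ge0$. Taking for $k$ the endpoints of $I$ gives the weak form of (2.1).

The positive constants $c,C$, and those in $\mathcal O(\cdot)$, depend only on the constitutive functions, the fixed state and $\mathcal N$. The same applies to the thresholds meant by "$a$ small" and "$K$ large". We always take $a\le1$.

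**Remark 2.1.** Put

$$
\xi:=\rho-\rho_*,\quad \mu:=h-\mathbf H(\rho),\quad \alpha:=\frac1{q'(h_*)\mathbf h'(\rho_*)},\quad \hat\alpha:=\alpha\,(\mathbf h'-\mathbf H')(\rho_*).
$$

The linearization of (2.1) reads

$$
\partial_yu+p_*\partial_tu=0,\qquad \partial_t(\xi-\alpha u)=0,\qquad \partial_t(\mu-\hat\alpha u)=-\mu/\varepsilon .
$$

Hence $u$ is transported, and $\mu-\hat\alpha u$ is an average of its initial value and of past values of $-\hat\alpha u$. The linearized evolution is therefore bounded in every Lebesgue space, uniformly in $t\geq0$ and $\varepsilon$.

## 3. Description of braking waves by fronts

Step data can be solved exactly by front tracking, in the spirit of [9]. Let $u_0\in\mathcal D_a$ be a step function with jumps of size $\delta_i$ at $y_1>\dots>y_{i_0}$. We set

$$
u(t,y)=\sum_i\delta_i\,\mathbf 1_{\{t>T_i(y)\}},\qquad T_1\le\dots\le T_{i_0},
$$

with $T_i(y):=p_*(y-y_i)$ for $y\le y_i$. For $y>y_i$, the value $T_i(y)>0$ is the time at which car $y$ reduces its speed by $\delta_i$. Curves that coincide form one *front*, whose *strength* is the sum of their $\delta_i$. The evolution obeys three rules.

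1. Between fronts, $\zeta$ solves its equation with $u$ fixed. Thus $\xi$ is constant in time and $\partial_t\mu=-\mu/\varepsilon$.
2. Across a front, $\zeta$ is continuous. The slope $T'$ is the Rankine-Hugoniot value, which is the mean of $f_u(\cdot,\zeta)$ over the jump $[u^-,u^+]$.
3. Fronts that meet stay merged for all larger $y$.

**Lemma 3.1.** *Assume (NL) and let $a$ be small. For every $\varepsilon>0$, these rules define an entropy solution. Suppose that a car meets a front of strength $\delta$ at time $T$, and put*

$$
s:=\sum_{0<T_i<T}\delta_i,\qquad m:=\sum_{0<T_i<T}\delta_i\,e^{-(T-T_i)/\varepsilon}.
$$

*Then the slope of this front satisfies*

$$
T'=p_*-\beta S+\mathcal O\big((s+\delta)^2\big),\qquad S:=(1-r)s+(1+r)m+\delta,\tag{3.1}
$$

*where $\beta:=\alpha p_*\kappa_{\rm f}/2>0$.*

*Proof.* Each car starts with $\xi=\mu=0$. Across a front, its state follows the autonomous system

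$$
\frac{d\xi}{du}=\frac1{q'(h)\mathbf h'(\rho)},\qquad \frac{d\mu}{du}=\frac{\mathbf h'(\rho)-\mathbf H'(\rho)}{q'(h)\mathbf h'(\rho)}.\tag{3.2}
$$

Between fronts, $|\xi|$ and $|\mu|$ do not increase. Hence $|\xi|+|\mu|$ is at most $C$ times the speed lost so far, and the state remains in $\mathcal N$ for small $a$.

Inserting this bound into (3.2), we find $\xi=\alpha s+\mathcal O(s^2)$ and $\mu=\hat\alpha m+\mathcal O(s^2)$ just before the front. At that moment

$$
p=p_*\Big(1-\kappa_{\rm e}\xi-\frac{q''(h_*)}{q'(h_*)}\mu\Big)+\mathcal O(s^2)=p_*-\beta\big((1-r)s+(1+r)m\big)+\mathcal O(s^2).
$$

At the intermediate value $u^-+\nu$, the same formula holds with $s+\nu$ and $m+\nu$ in place of $s$ and $m$. Averaging over $\nu\in[0,\delta]$ proves (3.1).

Between the points $y_i$ and the mergers, the slopes are bounded Lipschitz functions of the gaps between consecutive fronts. The rules thus form a system of ordinary differential equations in $y$. There are finitely many mergers, so the solution is global.

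Away from the fronts, the entropy balance holds with equality by (2.2). On a front, let $\phi(w):=f(w,\zeta)-T'w$. The entropy production per unit of $y$ is the left-hand side of

$$
\operatorname{sgn}(u^+-k)\big(\phi(u^+)-\phi(k)\big)-\operatorname{sgn}(u^--k)\big(\phi(u^-)-\phi(k)\big)\le|\phi(u^+)-\phi(u^-)|.\tag{3.3}
$$

This inequality holds for every concave $\phi$ and $u^-<u^+$. It is immediate for $k\notin(u^-,u^+)$, and otherwise it follows from $\phi(k)\ge\min\phi(u^\pm)$. Its right-hand side vanishes by rule 2, which gives (2.3). ∎

Suppose that the first two fronts met by a car have strengths $\delta$ and $\tilde\delta$ and are separated by the time $D>0$. Then (3.1) yields

$$
D'=\beta\Big(r\delta-\tilde\delta-(1+r)\,\delta\, e^{-D/\varepsilon}\Big)+\mathcal O\big((\delta+\tilde\delta)^2\big).\tag{3.4}
$$

This formula explains the role of (NL). For $D\ll\varepsilon$ the gap closes, as it does for two shocks of a conservation law. For $D\gg\varepsilon$ it closes, to leading order, only if $\tilde\delta>r\delta$. The reason is that the first shock outruns the equilibrium characteristics behind it.

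**Theorem 3.2.** *Assume (NL) and let $a$ be small. For every $u_0\in\mathcal D_a$ and $\varepsilon>0$ there is exactly one entropy solution. Its component $u^\varepsilon$ satisfies $u^\varepsilon(t)\in\mathcal D_a$ and*

$$
\big\|u^\varepsilon(t)-u_0(\cdot-t/p_*)\big\|_{L^1}\le Ca^2t.\tag{3.5}
$$

*Moreover, $u^\varepsilon(t)$ depends continuously in $L^1$ on $\varepsilon>0$. It also depends continuously on $u_0$, among data whose variation lies in a fixed bounded interval.*

*Proof.* By (3.1), all fronts move in $y$ with speed $1/p_*+\mathcal O(a)$. Hence front solutions satisfy (3.5) and $\|u(t)-u(t')\|_{L^1}\le Ca|t-t'|$, and their variation spreads at a speed bounded independently of $\varepsilon$.

Approximate $u_0$ in $L^1$ by step functions with jumps in a fixed interval. By Lemma A.1, the front solutions form a Cauchy sequence in $L^1_{\rm loc}$. The integrands in (2.3) are continuous in $(u,\zeta)$, since $f_\zeta(k,\zeta)\cdot G(u,\zeta)$ vanishes at $u=k$. Thus the limit is an entropy solution. By Lemma A.1 again, every entropy solution equals this limit, and the estimate of that lemma extends to all pairs of solutions.

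The bounds above turn convergence in $L^1_{\rm loc}$ into convergence of $u(t)$ in $L^1$, locally uniformly in $t$. This proves all claims except continuity in $\varepsilon$. For that, note that the rescaling $(t,y)\mapsto(\varepsilon t,\varepsilon y)$ gives the solution with relaxation time $1$ and datum $u_0(\varepsilon\,\cdot)$. ∎

## 4. Failure of the zero-relaxation limit

### 4.1. The initial data

Let $K$ be large and let $\ell_0,\ell_1,\dots$ be any positive numbers with $\ell_{n+1}\le\ell_n/K^2$. Define

$$
U_n:=a\Lambda^{-n},\qquad \delta_n:=U_n-U_{n+1}=\frac r2U_{n+1},\qquad Y_n:=\frac{\ell_n}{U_n},\qquad Y_{-1}:=\infty .
$$

The datum is a staircase with a steep continuous step of height $\delta_n$ near $y=-\ell_n$.

To define the $n$-th step, put

$$
w_{-1}:=\ell_n,\qquad w_j:=2^{-j}\delta_n\,w_{j-1}/K\quad(j\ge0).
$$

The interval of generation $0$ is $[-\ell_n-w_0,-\ell_n]$. Each interval of generation $j$ contains two intervals of generation $j+1$, of length $w_{j+1}$, one at each end. Let $\pi_n$ be the Cantor measure of total mass $\delta_n$ that gives the mass $2^{-j}\delta_n$ to each interval of generation $j$. We set

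$$
u_0(y):=\sum_{n\ge0}\pi_n\big([y,\infty)\big).\tag{4.1}
$$

The measures have no atoms, so $u_0$ is a continuous element of $\mathcal D_a$. Finally, we introduce the windows

$$
J_N:=\big[K\ell_N,\ \ell_{N-1}/K\big],\qquad N\ge1 .
$$

They are nonempty and tend to $0$.

**Theorem 4.1.** *Assume (NL). There are constants $B,c>0$ such that the following holds for $K$ large, $a$ small and the datum (4.1). Given $t>0$, let $n\ge0$ be the index with $BY_n\le t<BY_{n-1}$. If $N,\tilde N>n$ have different parity, then*

$$
\big\|u^\varepsilon(t)-u^{\tilde\varepsilon}(t)\big\|_{L^1}\ge c\,U_n^2\,t\qquad\text{for all }\varepsilon\in J_N,\ \tilde\varepsilon\in J_{\tilde N}.\tag{4.2}
$$

*In particular, there is no $t>0$ at which $u^\varepsilon(t)$ converges as $\varepsilon\to0$, even in the sense of distributions.*

*For $t\ge B\ell_0/a$, the lower bound is $ca^2t$. For such $t$ and $\varepsilon\in J_N$, the function $u^\varepsilon(t)$ consists of a single jump if $N$ is even, and of two jumps at distance at least $cat$ if $N$ is odd.*

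The construction rests on the inequalities

$$
\Lambda-1<r<\Lambda^2-1 .
$$

The steps that lie much closer to the origin than $\varepsilon$ merge into one front. The next step is too weak to catch this front, but the next two together are strong enough. The remaining steps are therefore absorbed in pairs, and one is left over exactly when their number is odd.

### 4.2. Analysis of the mergers

We use the following step data $u_0^M$. For $n<M$, the mass of each interval of generation $M$ of the $n$-th step is moved to its right endpoint. The remaining mass $U_M$ is placed at $-\ell_M$. Then $u_0^M\to u_0$ in $L^1$. The next two lemmas concern the corresponding front solutions, with $K$ large and $a$ small. No constant depends on $M$.

**Lemma 4.2.** *For every $\varepsilon>0$, the car $y=0$ meets exactly $M+1$ fronts. In order of arrival, their strengths are $U_M,\delta_{M-1},\dots,\delta_0$. If we denote their curves by $T_M,\dots,T_0$, then*

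$$
\tfrac12p_*\ell_n\le T_n(0)\le2p_*\ell_n .\tag{4.3}
$$

*Proof.* For small $a$, all slopes lie in $[0.9p_*,1.1p_*]$. Fix $n<M$ and an interval $[\bar y-w_j,\bar y]$ of generation $j\le M$. For large $K$, every jump of $u_0^M$ outside this interval has distance at least $\frac34w_{j-1}$ from it.

Consider the cars $y\in[\bar y,\bar y+\frac12w_{j-1}]$. They meet no curve that starts to the right of the interval. They meet the curves starting in it by the time $1.1p_*(\frac12w_{j-1}+w_j)$. They meet those starting to its left no earlier than $0.9p_*\cdot\frac34w_{j-1}$, which is later. Thus the curves of the interval arrive first and have not merged with any other curve.

We claim that these curves form a single front at $\bar y+\frac12w_{j-1}$. This is trivial for $j=M$. Assume it for generation $j+1$. At $\bar y+\frac12w_j$, the curves then form either one front, or two fronts of equal strength $\delta=2^{-j-1}\delta_n$ with a gap $D\le2p_*w_j$. In the second case, (3.4) and $r<1$ give $D'\le-c\delta$. The gap closes within a further distance

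$$
Cw_j/\delta=2Cw_{j-1}/K .
$$

This proves the claim for large $K$.

For $j=0$, the claim says that the $n$-th step is a single front at $y=-\ell_n/2$. This front contains the curve starting at $-\ell_n$, which gives (4.3). The same bound holds for $n=M$. By (4.3), the times $T_n(0)$ are distinct. ∎

From now on $y\ge0$, and we keep the numbering of Lemma 4.2. For $0\le n<M$, let

$$
D_n:=T_n-T_{n+1},\qquad D_{-1}:=\infty .
$$

Thus $D_n(y)$ is the time during which car $y$ has $u=U_{n+1}$. Once $D_n$ vanishes, it stays zero.

If $D_{n-1}(y)>0$, the fronts containing $T_n,\dots,T_M$ have $s+\delta\le U_n$ on $[0,y]$. Their slopes are then $p_*+\mathcal O(U_n)$, and (4.3) gives a constant $C_1\ge p_*$ with

$$
T_n(y)-T_M(y)\le2p_*\ell_n+C_1U_ny,\qquad D_n(y)\ge\tfrac14p_*\ell_n-C_1U_ny .\tag{4.4}
$$

Put $\eta:=p_*/(8C_1)$. Since $Y_n$ decreases, induction on $n$ yields

$$
D_n\ge\tfrac18p_*\ell_n\qquad\text{on }[0,\eta Y_n].\tag{4.5}
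$$

**Lemma 4.3.** *There are constants $A\ge1$ and $c>0$, independent of $K$, such that the following holds for $\varepsilon\in J_N$, $M>N$ and $0\le n\le N$.*

*(i) If $N-n$ is even, then $T_n=T_M$ on $[AY_n,\infty)$.*

*(ii) If $N-n$ is odd, then $D_n(y)\ge c(\ell_n+U_ny)$ at every $y\ge0$ with $D_{n-1}(y)>0$.*

*Proof.* We take $A$ larger than the constants $A_1,A_2,A_3$ below, which depend neither on $A$ nor on $K$. We then take $K$ so large that

$$
AY_{n+1}\le\eta Y_n\quad\text{for all }n,\qquad e^{-p_*K/8}\le r/16 .
$$

By (4.5), we have $D_{n-1}>0$ on $[0,AY_n]$. Let $P(n)$ be the statement that $T_n=T_M$ on $[AY_n,\infty)$.

Suppose that $P(n+1)$ holds, and write $V:=U_{n+1}$. For $y\ge AY_{n+1}$, and as long as $D_n$ and $D_{n-1}$ are positive, the first two fronts have strengths $V$ and $rV/2$. By (3.4),

$$
D_n'=\beta V\Big(\frac r2-(1+r)e^{-D_n/\varepsilon}\Big)+\mathcal O(V^2).\tag{4.6}
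$$

*Step 1: for $N\le n<M$, $P(n+1)$ implies $P(n)$.* At $y=AY_{n+1}\le Y_n$, estimate (4.4) gives

$$
D_n\le C\ell_n\le C\varepsilon/K\le\varepsilon\log2
$$

for large $K$. While $D_n\le\varepsilon\log 2$, the bracket in (4.6) is at most $-\frac12$, so $D_n'\le-\beta V/4$ for small $a$. Hence $D_n$ vanishes before $Y_n+C\ell_n/V\le A_1Y_n$.

*Step 2: for $0\le n<N$, $P(n+1)$ implies the estimate in (ii).* On $[0,AY_{n+1}]$ the estimate follows from (4.5), since $U_ny\le\ell_n$ there. Because $\varepsilon\le\ell_n/K$, (4.5) also gives

$$
e^{-D_n/\varepsilon}\le r/16\tag{4.7}
$$

at $y=AY_{n+1}$. While (4.7) holds, the bracket in (4.6) is at least $3r/8$, so $D_n'\ge\beta rV/4$ for small $a$. Thus (4.7) persists as long as $D_{n-1}>0$, and on this range

$$
D_n(y)\ge\tfrac18p_*\ell_n+\tfrac14\beta rV\,(y-AY_{n+1})\ge c(\ell_n+U_ny).
$$

*Step 3: for $1\le n<N$, $P(n+1)$ implies $P(n-1)$.* We work on $[AY_{n+1},AY_{n-1}]$, where $D_{n-2}>0$. As long as $D_{n-1}>0$, Step 2 shows that the first three fronts are $T_{n+1},T_n,T_{n-1}$. Their strengths are $V$, $rV/2$ and $r\Lambda V/2$.

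By (4.7), the front $T_n$ has $m\le rV/16$. The front $T_{n-1}$ has $m\ge0$. The corresponding quantities $S$ in (3.1) therefore satisfy

$$
S_{n-1}-S_n\ge\frac{rV}2(\Lambda-r)-(1+r)\frac{rV}{16}\ge\frac{rV}8 .
$$

Hence $D_{n-1}'\le-cV$ for small $a$. By (4.4), we have $D_{n-1}\le C\ell_{n-1}$ at $AY_{n+1}$. So $D_{n-1}$ vanishes at some point $\hat y\le A_2Y_{n-1}$. Estimate (4.4) with index $n-1$ gives

$$
D_n(\hat y)\le(2p_*+C_1A_2)\,\ell_{n-1}.
$$

Beyond $\hat y$, the second front has strength $(\Lambda^2-1)V=(r+r^2/4)V$. By (3.4),

$$
D_n'\le-\tfrac14\beta r^2V+\mathcal O(V^2)\le-cV .
$$

Thus $D_n$ vanishes before $A_3Y_{n-1}$, which proves $P(n-1)$.

The statement $P(M)$ is trivial, so Step 1 gives $P(N)$. Step 3 then gives $P(N-2),P(N-4),\dots$, which is (i). Step 2 gives (ii). ∎

### 4.3. Proof of Theorem 4.1

Put $B:=2p_*(1+A)$, and take $K$ so large that also $2BY_{j+1}\le p_*\eta Y_j$ for all $j$. We first treat the data $u_0^M$ with $M>N,\tilde N$.

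We will use the following observation. Suppose that Lemma 4.3(ii) applies to the index $j$, and that $t=T_j(y)$ for some $y\ge0$ with $D_{j-1}(y)>0$. Since the slopes are at most $2p_*$, we have $u(t)=U_{j+1}$ on $\big(y,\,y+D_j(y)/(2p_*)\big)$. Moreover $t\le2p_*(\ell_j+y)$ and $U_j\le1$. Hence

$$
u(t)=U_{j+1}\ \text{ on an interval of length at least }cU_jt .\tag{4.8}
$$

By symmetry we may assume that $N-n$ is even and $\tilde N-n$ is odd. Tildes refer to the solution with relaxation time $\tilde\varepsilon$. We have

$$
t\ge BY_n\ge2p_*(\ell_n+AY_n)\ge T_n(AY_n).
$$

By Lemma 4.3(i), the curves $T_n,\dots,T_M$ reach the time $t$ at the same point. Therefore $u(t)$ takes no value in $(0,U_n)$. The same inequalities show that $t=\tilde T_n(\tilde y)$ for some $\tilde y\ge0$. There are two cases.

*Case 1: $\tilde D_{n-1}(\tilde y)>0$.* By (4.8), $\tilde u(t)=U_{n+1}$ on an interval of length at least $cU_nt$. All values of $u(t)$ have distance at least $\delta_n$ from $U_{n+1}$. This gives (4.2).

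*Case 2: $\tilde D_{n-1}(\tilde y)=0$.* Then $n\ge1$, and $\tilde u(t)$ takes no value in $(U_{n+1},U_{n-1})$. By (4.5) we have $\tilde y\ge\eta Y_{n-1}$. For $a\le\eta/4$ it follows that

$$
t\ge\tfrac12p_*\eta Y_{n-1}\ge2p_*\ell_{n-1}\ge T_{n-1}(0).
$$

Thus $t=T_{n-1}(y)$ for some $y\ge0$, and

$$
y\le2t/p_*\le2BY_{n-1}/p_*\le\eta Y_{n-2}.
$$

By (4.5), $D_{n-2}(y)>0$. Since $N-(n-1)$ is odd, (4.8) shows that $u(t)=U_n$ on an interval of length at least $cU_nt$. All values of $\tilde u(t)$ have distance at least $\delta_n$ from $U_n$. This again gives (4.2).

Now let $n=0$, which means $t\ge B\ell_0/a$. We have seen that $u(t)$ takes only the values $0$ and $a$. By Lemma 4.3(i) with index $1$, the function $\tilde u(t)$ takes only the values $0$, $U_1$ and $a$. By Case 1, it equals $U_1$ on an interval of length at least $cat$.

By Theorem 3.2, all these conclusions persist as $M\to\infty$. Finally, the functions $u^\varepsilon(t)$ are monotone, uniformly bounded, and constant outside an interval independent of $\varepsilon$. By Helly's theorem, convergence in distributions would imply convergence in $L^1$, which (4.2) excludes. ∎

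In each case of the proof, one solution equals a constant on a long interval, while the other stays away from that constant everywhere. Since $|\partial_yx|=1/\rho$ is bounded below, (4.2) also holds for the velocities in Eulerian coordinates.

**Corollary 4.4.** *Assume (NL), and let $K$ be large and $a$ small.*

*(i) For the datum (4.1) and every $t>0$, the family $u^\varepsilon(t)$ has uncountably many limit points in $L^1$ as $\varepsilon\to0$.*

*(ii) For every sequence $\varepsilon_k\to0$ there is a continuous $u_0\in\mathcal D_a$ such that $u^{\varepsilon_k}(t)$ converges for no $t>0$.*

*(iii) For every $t>0$ there is a continuous $u_0\in\mathcal D_a$ such that*

$$
ca^2t\le\inf_{\bar u\in L^1_{\rm loc}}\ \limsup_{\varepsilon\to0}\ \|u^\varepsilon(t)-\bar u\|_{L^1}\le Ca^2t .
$$

*Proof.* The curve $\varepsilon\mapsto u^\varepsilon(t)$ is continuous and relatively compact, so its set of limit points is connected. By (4.2) this set has at least two elements, which proves (i).

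For (ii), choose a subsequence $(\varepsilon_N')_{N\ge0}$ with $\varepsilon'_{N+1}\le\varepsilon_N'/K^2$ and put $\ell_N:=\varepsilon_N'/K$. Then $\varepsilon_N'\in J_N$ for all $N\ge1$, and Theorem 4.1 applies.

For (iii), take $\ell_0\le at/B$ and use (4.2) and (3.5). ∎

## 5. Discussion of the Riemann problem

Corollary 4.4 does not cover reduced models that retain the parameter $\varepsilon$, such as Chapman-Enskog corrections. To treat them, we split the jump of a Riemann datum into two jumps at a distance of order $\varepsilon$.

**Theorem 5.1.** *Assume (NL) and let $a$ be small. For all $t>0$ and $0<\varepsilon\le cat$, there are data $u_0^\pm\in\mathcal D_a$, with two jumps each, whose solutions satisfy*

$$
\|u_0^+-u_0^-\|_{L^1}\le Ca\varepsilon\,e^{-cat/\varepsilon},\qquad \|u^+(t)-u^-(t)\|_{L^1}\ge ca^2t .
$$

*Proof.* Let $V:=a/\Lambda$. Place a jump of size $V$ at $y=0$ and a jump of size $rV/2$ at $y=-d$. On $[-d,0]$, the second front has a constant slope $\sigma_0\in[p_*/2,2p_*]$ that does not depend on $d$. The rescaled gap $g:=D/\varepsilon$ therefore starts from $g(0)=\sigma_0d/\varepsilon$.

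For $y>0$, the first front has constant slope and leaves each car in the same state $(\xi_1,\mu_1)$, where $\mu_1=\hat\alpha V+\mathcal O(a^2)$. The second front has slope $\sigma(\xi_1,\mu_1e^{-g})$. Here $\sigma(\xi,\mu)$ is the mean of $p$ along the solution of (3.2) that starts at $(\xi,\mu)$, over a $u$-interval of length $rV/2$. The flow of (3.2) over this interval has derivative $\mathrm{Id}+\mathcal O(a)$, so

$$
\partial_\mu\sigma=-p_*\,q''(h_*)/q'(h_*)+\mathcal O(a).
$$

Until the fronts merge, we thus have $\varepsilon g'=F(g)$ with a function $F$ independent of $\varepsilon$. By (3.4) and the last formula,

$$
F(g)=\beta V\Big(\frac r2-(1+r)e^{-g}\Big)+\mathcal O(a^2),\qquad F'(g)=(1+r)\beta Ve^{-g}\big(1+\mathcal O(a)\big).
$$

Hence $F$ is increasing and has a unique zero $g_*\in(1,C)$. It follows that

$$
\operatorname{sgn}(g-g_*)\,F(g)\ge c_1a\min\{|g-g_*|,1\}\qquad(g\ge0)
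$$

for some constant $c_1>0$.

Put $\bar y:=t/(8p_*)$ and choose $d^\pm$ such that

$$
g^\pm(0)=g_*\pm e^{-c_1a\bar y/\varepsilon}.
$$

The two data are then as close as claimed. Each of the quantities $|g^\pm-g_*|$ reaches $1$ no later than $y=\bar y$. If $\varepsilon/(at)$ is small enough, $g^-$ therefore vanishes before $\bar y+C\varepsilon/a\le2\bar y$. In contrast, $D^+\ge c_1a\bar y$ on $[2\bar y,\infty)$.

In both solutions, the rear curve reaches $y=2\bar y$ by the time $C\varepsilon+4p_*\bar y\le t$. So $u^-(t)$ takes only the values $0$ and $a$, whereas $u^+(t)=a/\Lambda$ on an interval of length at least $cat$. ∎

**Corollary 5.2.** *Assume (NL), let $a$ be small and fix $t>0$. Let $\mathcal M^\varepsilon:\mathcal D_a\to L^1_{\rm loc}$ be any maps with*

$$
\|\mathcal M^\varepsilon u_0-\mathcal M^\varepsilon\tilde u_0\|_{L^1}\le e^{o(1/\varepsilon)}\,\|u_0-\tilde u_0\|_{L^1},
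$$

*uniformly on $\mathcal D_a$. Then*

$$
\liminf_{\varepsilon\to0}\ \sup_{u_0\in\mathcal D_a}\|u^\varepsilon(t)-\mathcal M^\varepsilon u_0\|_{L^1}\ge ca^2t .
$$

*Proof.* For the data of Theorem 5.1, we have $\|\mathcal M^\varepsilon u_0^+-\mathcal M^\varepsilon u_0^-\|_{L^1}\to0$. The claim follows from the triangle inequality. ∎

This applies to the Hamilton-Jacobi correction of [11] and to corrections of any higher order, however their discontinuous solutions are defined. Under (NL), such a model either fails to have subexponential Lipschitz constants on $\mathcal D_a$, or has a worst-case error of at least the order (3.5) achieved by linear transport.

## 6. Summary

Under condition (NL), the non-conservative relaxation of the third-order model has no zero-relaxation limit for certain continuous, monotone equilibrium data of arbitrarily small amplitude. The cause is a cascade in which weak shocks are absorbed in pairs, so that the number of resolved scales remains visible at all later times. The resulting oscillation has the optimal order $a^2t$. Reduced models with subexponential Lipschitz constants cannot improve on this order in the worst case.

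Our data are not Lipschitz continuous, and the results do not contradict the expansion of [11] for smooth solutions. We leave open whether smooth data can lose convergence after shock formation. We make no claim about the case $2\kappa_{\rm e}\ge\kappa_{\rm f}$ or about the conservative relaxation of [11, Th. 4.1].

## Appendix

The following estimate was used in Theorem 3.2. Its proof adapts the comparison method of Kruzhkov and Kuznetsov [16, 17].

**Lemma A.1.** *Assume (NL), let $a$ be small and fix $\varepsilon>0$. Let $(u,\zeta)$ be an entropy solution and $(\tilde u,\tilde\zeta)$ a front solution, with data $u_0,\tilde u_0\in\mathcal D_a$. For every bounded set $\Omega\subset[0,\infty)\times\mathbb R$,*

$$
\|(u,\zeta)-(\tilde u,\tilde\zeta)\|_{L^1(\Omega)}\le C_{\varepsilon,\Omega}\,\|u_0-\tilde u_0\|_{L^1},
$$

*where the constant does not depend on the number of fronts.*

*Proof.* Let $T_1\le\dots\le T_{i_0}$ be the curves of $\tilde u$, numbered as in Section 3. Put $k_i:=\delta_1+\dots+\delta_i$ and $k_0:=0$. Take a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. For $\nu>0$, set

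$$
\chi_i:=\chi\big((t-T_i(y))/\nu\big),\qquad\chi_0:=1,\qquad\chi_{i_0+1}:=0 .
$$

We apply (2.3) with $k=k_i$ and the test function $(\chi_i-\chi_{i+1})\varphi\ge0$, and sum over $0\le i\le i_0$.

The terms containing derivatives of the $\chi_i$ telescope within each front. A front $T$ of strength $\delta$ contributes $\nu^{-1}\chi'\varphi$ times the left-hand side of (3.3), taken with

$$
u^\pm=\tilde u^\pm,\qquad k=u(t,y),\qquad \phi(w)=f(w,\zeta(t,y))-T'w .
$$

By (3.3) and the Rankine-Hugoniot condition for $\tilde u$, that expression is at most $C\delta\,|\zeta(t,y)-\tilde\zeta(T(y),y)|$. For the source terms, (2.2) gives $|f_\zeta(k,\zeta)\cdot G(u,\zeta)|\le C|u-k|$. Since $\zeta$ is Lipschitz in $t$, we may let $\nu\to0$ and obtain

$$
\begin{aligned}
0\le{}&\iint_{t>0}\Big(|u-\tilde u|\,\partial_y\varphi+|f(u,\zeta)-f(\tilde u,\zeta)|\,\partial_t\varphi+\frac C\varepsilon|u-\tilde u|\,\varphi\Big)\,dt\,dy\\
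&+C\int|u_0-\tilde u_0|\,\varphi(0,y)\,dy+Ca\int\sup_{t\ge0}\big(|\zeta-\tilde\zeta|\,\varphi\big)\,dy .
\end{aligned}
$$

Choose $L$ such that $\Omega$ lies in the triangle $|y|\le L$, $0\le t\le\theta(y)$, where $\theta(y):=\frac12p_*(y+L)$. Define

$$
E(y):=\int_0^{\theta(y)}|u-\tilde u|\,dt,\qquad W(y):=\sup_{0\le t\le\theta(y)}|\zeta-\tilde\zeta| .
$$

Let $\varphi$ approximate the indicator function of $\{t<\theta(y),\ y<\bar y\}$ from below. The slanted side contributes a nonpositive term, because $f_u\ge\frac12p_*$. For almost every $\bar y\in[-L,L]$, this gives

$$
E(\bar y)\le C\|u_0-\tilde u_0\|_{L^1}+C\int_{-L}^{\bar y}\Big(\frac{E(y)}\varepsilon+W(y)\Big)\,dy .
$$

Gronwall's lemma in $t$, applied to the equation for $\zeta$, yields

$$
W(y)\le C_{\varepsilon,L}\big(|u_0-\tilde u_0|(y)+E(y)\big).
$$

We insert this bound and apply Gronwall's lemma in $y$. It follows that $E\le C_{\varepsilon,L}\|u_0-\tilde u_0\|_{L^1}$ almost everywhere on $[-L,L]$. Integrating the bounds for $E$ and $W$ proves the claim. ∎
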